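# The critical depth of multiple regularized Laplacian spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple regularized Laplacian $L_M$ is obtained by applying regularized degree normalization $M$ times to the adjacency matrix of a network. We ask how large $M$ can be before the leading eigenvectors lose the communities. Under the degree-corrected stochastic block model with comparable edge probabilities and average degree $d\to\infty$, we find this critical depth up to an additive constant. When expected degrees are equal, it is $\log_2 d$ below half of the connectivity threshold, $2\log_2 d$ between half of the threshold and the threshold, and infinite above the threshold. Before the critical depth, $L_M$ concentrates and multiple regularized spectral clustering is consistent, however slowly $d$ grows. At every depth after it, polynomially many leading eigenvectors are asymptotically uncorrelated with the communities. Above the connectivity threshold, $L_M$ concentrates at the optimal rate $d^{-1/2}$ for all $M$ simultaneously.

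*Keywords:* Spectral clustering; degree-corrected stochastic block model; sparse networks; matrix scaling

## 1 Introduction

Community detection is a basic task in the analysis of networks. Its usual benchmarks are the stochastic block model (Holland et al., 1983) and the degree-corrected stochastic block model, or DCSBM (Karrer and Newman, 2011). Spectral clustering estimates the communities from the leading eigenvectors of a normalized adjacency matrix.

In sparse networks the normalization matters. The ordinary normalized Laplacian has spurious extreme eigenvalues caused by small dangling trees (Zhang and Rohe, 2018). On the giant component of an Erdős–Rényi graph, these disappear when the average degree passes $\frac12\log n$ (Hoffman et al., 2021). Adding a regularizer to the degrees suppresses them (Chaudhuri et al., 2012; Amini et al., 2013; Qin and Rohe, 2013). Le et al. (2017) proved that a once-regularized Laplacian concentrates at rate $d^{-1/2}$ at every average degree $d$.

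Qing and Wang (2020) proposed to regularize the regularized Laplacian again. Repeating the step $M$ times gives their multiple regularized spectral clustering (MRSC). Their error bounds concern $M=2$ and, with the default regularizers, need degrees of order at least $\log n$. Their experiments show an abrupt change with $M$. On the Polblogs network, MRSC makes between 57 and 66 errors among 1222 nodes for $M\le6$, and 588 errors for $7\le M\le10$. This suggests a question: *how many times can a Laplacian be regularized?*

The iteration is a damped form of symmetric Sinkhorn scaling (Sinkhorn, 1964; Knight et al., 2014). Concentration of the fully scaled matrix was proved by Landa (2022) for positive random matrices and by Duan et al. (2026) for nonnegative ones. The latter argument needs every two rows to overlap, which in our model forces $d\ge c\sqrt n$. These results do not describe the iterates on a sparse graph.

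In this paper we answer the question. For equal expected degrees $d=(\alpha+o(1))\log n\to\infty$, the answer is as follows.

| Density | Bound on the deviation of $L_M$ | Critical depth | Obstruction |
|---|---|---|---|
| $0\le\alpha<1/2$ | $C(2^M/d)^{1/2}$ | $\log_2d+O(1)$ | adjacent nodes of low degree |
| $1/2<\alpha<1$ | $C(2^{M/2}/d)^{1/2}$ | $2\log_2d+O(1)$ | leaves |
| $\alpha>1$ | $Cd^{-1/2}$ | $\infty$ | none |

The mechanism is simple. The regularizer settles at $1/2$, so each round multiplies the edges at a node of small weighted degree by about $\sqrt2$. An edge starts with weight of order $1/d$. It needs $\log_2d$ rounds to reach constant weight if both its ends have low degree, and twice as many if only one does. The proofs must show that nothing fails earlier and that the spectrum never recovers. In the middle regime, repetition thus creates spurious eigenvalues at densities where even the unregularized Laplacian of the giant component has none.

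Section 2 sets up the model and Section 3 recalls the algorithm. Section 4 states the results, Section 5 relates them to the experiments above, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem setup

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $X'$ for the transpose. Functions of vectors act entrywise, and $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. The matrix $X[U]$ equals $X$ on $U\times U$ and is zero elsewhere. Leading eigenvalues are those of largest magnitude.

Under the DCSBM, node $i$ has a label $\ell(i)\in\{1,\dots,K\}$, with $K$ fixed, and
$$\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}\in(0,1].$$
The adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(\Omega_{ij})$ variables. Let $D_i$ be the degree of $i$, and put $d_i=\sum_j\Omega_{ij}$ and $d=n^{-1}\sum_id_i$. For a constant $\kappa$, we use the following assumptions as $n\to\infty$.

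- **(a)** $d\to\infty$, and $\kappa^{-1}d/n\le\Omega_{ij}\le\kappa d/n$ for all $i,j$.
- **(b)** With $\nu=\sum_ie^{-d_i}$, we have $\log\nu/\log n\to\xi\in[-\infty,1]\setminus\{0,\frac12\}$.
- **(c)** Every community has at least $n/\kappa$ nodes, and the $K$-th singular value of $\Omega$ is at least $d/\kappa$.

Assumptions (a) and (b) hold throughout, while (c) is needed only in Theorem 4.7. In sparse graphs, $\nu$ is essentially the expected number of isolated nodes. In the table above, $\xi=1-\alpha$. Define
$$\gamma=\begin{cases}1,&\xi>1/2,\\ 1/2,&0<\xi<1/2,\\ 0,&\xi<0,\end{cases}\qquad M_*=\frac{\log_2d}{\gamma}\in(0,\infty].$$

The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\kappa,\xi,K$. A subscript marks further dependence. Inequalities are asserted for large $n$, and "whp" means with probability tending to one. All $o(\cdot)$ terms are uniform in the depth.

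## 3 Methodology and algorithm

Put $B=A/d$ and $L_0=B$. For $m\ge0$, let
$$r^{(m)}=L_m\mathbf 1,\qquad t_m=\frac1n\sum_ir_i^{(m)},\qquad L_{m+1}(i,j)=\frac{L_m(i,j)}{\sqrt{(r_i^{(m)}+t_m)(r_j^{(m)}+t_m)}}.$$
Rescaling $L_0$ does not change $L_1$. Hence, for $M\ge1$, $L_M$ is the $M$-th regularized Laplacian of Qing and Wang with their default regularizers $\tau_{m+1}=t_m$. The population matrices $\mathscr L_m$ follow the same recursion from $\mathscr B=\Omega/d$.

**MRSC.** Input: $A,K,M$. Output: labels $\hat\ell$.

- **Step 1:** Compute $L_M$.
- **Step 2:** Form $\hat X=\hat V\hat\Lambda$ from its $K+1$ leading unit eigenvectors $\hat V$ and the diagonal matrix $\hat\Lambda$ of their eigenvalues.
- **Step 3:** Scale the rows of $\hat X$ to unit length, replacing a zero row by any unit vector.
- **Step 4:** Return an optimal K-means partition of these rows.

The case $M=2$ is dual regularized spectral clustering (DRSC).

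We work with node weights. We have $L_m(i,j)=x_i^{(m)}B_{ij}x_j^{(m)}$, where
$$x^{(0)}=\mathbf 1,\qquad z^{(m)}=Bx^{(m)},\qquad x_i^{(m+1)}=\frac{x_i^{(m)}}{\sqrt{x_i^{(m)}z_i^{(m)}+t_m}}.\tag{3.1}$$
Let $\omega_m$ denote the largest entry of $L_m$.

## 4 Theoretical results

### 4.1 Analysis of $\mathscr L_M$

For $u\in\mathbb R^n$, let $\mathscr L(u)=\operatorname{diag}(e^u)\mathscr B\operatorname{diag}(e^u)$, with row sums $r(u)$ and mean row sum $t(u)$. Set
$$T(u)=u-\tfrac12\log\big(r(u)+t(u)\mathbf 1\big),$$
so that $\mathscr L_m=\mathscr L(T^m(0))$. The first lemma shows that the population iteration is stable.

**Lemma 4.1.** *There are a constant $c_0\in(0,1)$ and a vector $\phi=e^{u^*}$ with $\phi_i\asymp1$ such that $\mathscr L_\infty=\mathscr L(u^*)$ has row sums $1/2$ and has norm at most $(1-c_0)/2$ on $\mathbf 1^\perp$. For each fixed $R$ there is $q_R<1$ such that, for $u,v\in[-R,R]^n$,*
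$$\|T^m(u)-u^*\|_\infty\le C_Rq_R^m,\qquad\|T^m(u)-T^m(v)\|\le C_Rq_R^m\|u-v\|.$$
*In particular, $\|\mathscr L_m-\mathscr L_\infty\|\le Cq^m$ for a constant $q<1$.*

### 4.2 Analysis of $L_M$

The next lemma is deterministic. Its two monotone quantities give control at arbitrarily large depth.

**Lemma 4.2.** *Start the recursion from any nonzero symmetric nonnegative matrix. For $m\ge0$:*

*(i) $\|L_{m+1}\|\le1$, $\ t_{m+1}\le\frac12$, $\ (r_i^{(m+1)})^2\le r_i^{(m)}/t_m$, and $\sum_jL_{m+1}(i,j)^2\le\omega_m/t_m$.*

*(ii) The ratio of the largest to the smallest nonzero row sum is nonincreasing in $m$.*

*(iii) Let $p_i=(r_i^{(m)}+t_m)/(2nt_m)$ and $H_m=\sum_ip_i\log(np_i)$. Then $H_{m+1}\le H_m$, and*
$$\frac1n\sum_i\big|r_i^{(m)}/t_m-1\big|\le2\sqrt{2H_m},\qquad 2t_{m+1}\ge e^{-2H_m-2\sqrt{2H_m}}.$$

Above the connectivity threshold, the sample iteration has a bounded fixed point.

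**Lemma 4.3.** *If $\xi<0$, then whp there is a vector $y$ with $y_i\asymp1$ and $y_i(By)_i=1/2$ for all $i$.*

Put $M_0=\lceil3\log_2d\rceil$. Up to this depth, any large deviation is confined to a small set of nodes.

**Lemma 4.4.** *Whp there is a set $S$ with $\sum_{i\in S}(1+D_i)\le nd^{-10}$ such that, for $0\le m\le M_0$,*
$$\|L_m-L_m[S]-\mathscr L_m\|\le Cd^{-1/2},\qquad t_m\asymp1,\qquad|t_m-\tfrac12|\le C(q^m+d^{-1/2}).$$
*If $\xi<0$, this holds with $S=\emptyset$ for all $m\ge0$.*

The block $L_m[S]$ is very sparse, so it is controlled through the largest entry.

**Lemma 4.5.** *If $\xi>0$, then whp $\omega_m\le C2^{\gamma m}/d$ for all $m\le M_*$.*

### 4.3 Main results below the critical depth

**Theorem 4.6** (Concentration). *Whp, for all $M\ge1$,*
$$\|L_M-\mathscr L_M\|\le C\sqrt{2^{\gamma M}/d}.$$

For $\xi<0$ and $d=o(n)$ this rate is optimal. The proof gives $x_i^{(M)}\asymp1$, so the rows of $L_M$ have norm of order $d^{-1/2}$, whereas those of $\mathscr L_M$ have norm $O(n^{-1/2})$.

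**Theorem 4.7** (Hamming error rate). *Under (c), whp, for all $M\ge1$ the output of MRSC satisfies*
$$\min_{\pi}\frac1n\#\{i:\hat\ell(i)\ne\pi(\ell(i))\}\le C\,2^{\gamma M}/d,$$
*where $\pi$ ranges over permutations of the labels.*

Thus MRSC is consistent whenever $M_*-M\to\infty$, and at all depths when $\xi<0$. In particular, DRSC has error rate $O(1/d)$ without any logarithmic degree condition.

### 4.4 Main results above the critical depth

**Theorem 4.8** (Spurious eigenvalues). *Let $\xi>0$. There is $\beta>0$ such that for every $\delta>0$ there is a constant $s$ with the following property. Whp, for all $M\ge M_*+s$, the matrix $L_M$ has at least $n^\beta$ eigenvalues that are at least $1/2-\delta$.*

Since $\mathscr L_M$ has rank at most $K$, Weyl's inequality gives $\|L_M-\mathscr L_M\|\ge1/2-\delta$ at these depths, while $\|\mathscr L_M\|\to1/2$. Nevertheless, $L_M$ still acts correctly on delocalized vectors.

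**Lemma 4.9.** *Whp, $\|(L_M-\mathscr L_M)f\|=o(\sqrt n)$ uniformly over $M\ge1$ and $\|f\|_\infty\le1$.*

The community directions therefore survive as approximate eigenvectors, but the spurious eigenvalues overtake them.

**Theorem 4.10** (Loss of the communities). *Let $\xi>0$, and let $\Pi_M$ project onto the span of $\lfloor n^\beta\rfloor$ leading eigenvectors of $L_M$. There is a constant $s_0$ such that, whp,*
$$\|\Pi_Mf\|=o(\sqrt n)$$
*uniformly over $M\ge M_*+s_0$ and over $f\perp\mathbf 1$ with $\|f\|_\infty\le1$.*

This applies to the centered indicator of every community. Using $K+1$ eigenvectors, or any other bounded number, does not restore the correlation. Together with Theorem 4.6, this places the transition in a window of bounded width around $M_*$.

## 5 Relation to numerical results

Polblogs has average degree about 27, so its collapse at $M=7$ lies between $\log_2d\approx4.8$ and $2\log_2d\approx9.5$. Its degrees are very heterogeneous, and we regard this agreement as qualitative only. The growth of peripheral edges, however, occurs in every graph, including connected ones.

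**Lemma 5.1.** *In any graph with average degree $\bar D$, let $v$ be a leaf whose neighbor $u$ has degree 2. Then, for all $M\ge1$,*
$$L_M(u,v)\ge\frac1{3+2^{1-M}(\bar D+2)}.$$

## 6 Discussion

A sparse network tolerates only logarithmically many rounds of regularization in its average degree. The coefficient depends on whether nodes of low degree are adjacent.

Our negative results concern eigenvalues and eigenvectors. We do not analyze K-means after row normalization in that range, where the normalization may magnify very small entries. For $\xi>1/2$, Theorem 4.8 uses isolated edges. If the graph is first reduced to its giant component, Lemma 5.1 exhibits the same growth rate with the weaker limiting value $1/3$. The boundary cases $\xi\in\{0,1/2\}$ and unbounded degree heterogeneity remain open.

## References

Abbe, E., J. Fan, K. Wang, and Y. Zhong (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.

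Amini, A. A., A. Chen, P. J. Bickel, and E. Levina (2013). Pseudo-likelihood methods for community detection in large sparse networks. *Ann. Statist.* 41.

Baillon, J.-B. and R. E. Bruck (1996). The rate of asymptotic regularity is $O(1/\sqrt n)$. *Lecture Notes Pure Appl. Math.* 178.

Chaudhuri, K., F. Chung, and A. Tsiatas (2012). Spectral clustering of graphs with general degrees in the extended planted partition model. *COLT*.

Chen, Y., J. Fan, C. Ma, and K. Wang (2019). Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47.

Cominetti, R., J. A. Soto, and J. Vaisman (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199.

Duan, D., H. Lyu, and W. Powell (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

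Franklin, J. and J. Lorenz (1989). On the scaling of multidimensional matrices. *Linear Algebra Appl.* 114/115.

Hoffman, C., M. Kahle, and E. Paquette (2021). Spectral gaps of random graphs and applications. *Int. Math. Res. Not.*

Holland, P. W., K. B. Laskey, and S. Leinhardt (1983). Stochastic blockmodels: First steps. *Social Networks* 5.

Karrer, B. and M. E. J. Newman (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Knight, P. A., D. Ruiz, and B. Uçar (2014). A symmetry preserving algorithm for matrix scaling. *SIAM J. Matrix Anal. Appl.* 35.

Landa, B. (2022). Scaling positive random matrices: concentration and asymptotic convergence. *Electron. Commun. Probab.* 27.

Le, C. M., E. Levina, and R. Vershynin (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.

Léger, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* 84.

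Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Qin, T. and K. Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS* 26.

Qing, H. and J. Wang (2020). Dual regularized Laplacian spectral clustering methods on community detection. arXiv:2011.04392.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

Zhang, Y. and K. Rohe (2018). Understanding regularized spectral clustering via graph conductance. *NeurIPS* 31.

## Appendix A: Deterministic estimates

The oscillation estimates below adapt the Hilbert metric approach to matrix scaling (Franklin and Lorenz, 1989). The entropy argument is in the spirit of Léger (2021).

**Lemma A.1.** *(i) Let $x,y,z,t>0$, $\eta\ge0$ and $x^+=x/\sqrt{xz+t}$. Suppose that $e^b\le x/y\le e^a$ and $e^{b-\eta}\le2yz\le e^{a+\eta}$. Then $\log(x^+/y)$ lies in an interval of length $a-b+\eta$ determined by $a,b,\eta,t$. If $b=-a$, then $|\log(x^+/y)|\le a+\eta+|\log2t|$.*

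*(ii) Let $x_0=1$ and $x_{k+1}=x_k/\sqrt{x_kz_k+t_k}$, where $z_k\ge0$, $t_k\asymp1$, and $t_k\le1/2$ for $k\ge1$. If $z_k\ge\zeta$ for all $k<m$, then $x_m\le\max(1,1/\zeta)$. If $z_k\le\zeta$ for all $k<m$, then $1/x_m\le C(2^{-m/2}+\zeta)$.*

*Proof.* For (i), the identity $(y/x^+)^2=(y/x)yz+t(y/x)^2$ gives
$$\tfrac12e^{b-a-\eta}+te^{-2a}\le(y/x^+)^2\le\tfrac12e^{a-b+\eta}+te^{-2b}.$$
The two bounds have ratio at most $e^{2(a-b+\eta)}$, and both claims follow.

For (ii), $p_k=1/x_k$ satisfies $p_{k+1}^2=z_kp_k+t_kp_k^2$. Hence
$$\sqrt{z_kp_k}\le p_{k+1}\le\sqrt{t_k}\,p_k+z_k/(2\sqrt{t_k}),$$
and induction gives both claims. ∎

**Proof of Lemma 4.1.** The function $\sum_{i,j}\mathscr B_{ij}e^{u_i+u_j}-\sum_iu_i$ is coercive. At a minimizer $u^*$ we have $\phi_i(\mathscr B\phi)_i=1/2$. If $\bar\phi$ is the mean of $\phi$, then (a) gives $\phi_i\asymp1/\bar\phi$, so $\phi_i\asymp1$. Thus $Q=2\mathscr L_\infty$ is doubly stochastic with entries at least $c_0/n$. The nonnegative matrix $Q-c_0\mathbf 1\mathbf 1'/n$ has row sums $1-c_0$, which gives the bound on $\mathbf 1^\perp$.

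Let $v=u-u^*$, $v^+=T(u)-u^*$ and $a=\operatorname{osc}(v)$. Adding a constant to $u$ does not change $T(u)$, so assume $\min_iv_i=0$. Put $h=e^a$, and let $\bar e\in[1,h]$ be the mean of $e^v$. With $t=t(u)$, we have $1\le2t\le h^2$ and
$$e^{-2v_i^+}=\tfrac12e^{-v_i}(Qe^v)_i+te^{-2v_i},\qquad 1-c_0+c_0\bar e\le(Qe^v)_i\le(1-c_0)h+c_0\bar e.$$
It follows that $\|v^+\|_\infty\le a$ and
$$e^{2\operatorname{osc}(v^+)}\le h^2\,\frac{(1-c_0)h+c_0\bar e+2t}{(1-c_0)h+c_0h\bar e+2t}\le h^2\Big(1-\frac{c_0a}{2h^2}\Big).$$
So $\operatorname{osc}(v^+)\le(1-c_0e^{-2a}/4)a$, which proves the first inequality of the lemma.

The Jacobian of $T$ is
$$J(u)=I-\tfrac12(\operatorname{diag}r+tI)^{-1}\big(\operatorname{diag}r+\mathscr L(u)+\tfrac2n\mathbf 1r'\big),\qquad r=r(u).$$
On $[-R,R]^n$ we have $\|J(u)-J(u^*)\|\le C_R\|u-u^*\|_\infty$. The matrix $J(u^*)=\frac34I-\frac14Q-\frac1{2n}\mathbf 1\mathbf 1'$ annihilates $\mathbf 1$ and has norm at most $1-c_0/4$. By the chain rule and the first inequality, the Jacobian of $T^m$ on $[-R,R]^n$ has norm at most
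$$\prod_{k<m}(1-c_0/4+C_Rq_R^k)\le C_R(1-c_0/4)^m.$$
Integrating along a segment and enlarging $q_R$ proves the second inequality. ∎

**Proof of Lemma 4.2.** Write $r=r^{(m)}$ and $t=t_m$.

(i) The inequality $|f'L_mf|\le\sum_ir_if_i^2$ gives the norm bound. With Jensen's inequality it also gives $t_{m+1}\le n^{-1}\sum_ir_i/(r_i+t)\le1/2$. The other two bounds follow from $L_{m+1}(i,j)\le L_m(i,j)/\sqrt{t(r_i+t)}$.

(ii) Suppose the nonzero row sums lie in $[a,b]$. Since $s/\sqrt{s+t}$ increases in $s$, the new ones lie between $a/\sqrt{(a+t)(b+t)}$ and $b/\sqrt{(a+t)(b+t)}$.

(iii) The matrix $\mu=L_m/(nt)$ is a probability distribution on pairs, with marginals $2p_i-1/n$. A superscript $+$ denotes the next round. With $g_{ij}=\frac12\log(np_i)+\frac12\log(np_j)$, we have $\mu^+=\mu e^{-g}/(2t_{m+1})$. Therefore
$$\begin{aligned}H_{m+1}-H_m&=\mathrm{KL}(p^+\|p)+\tfrac12\sum_{i,j}(\mu^+_{ij}-\mu_{ij})g_{ij}\\&=\mathrm{KL}(p^+\|p)-\tfrac12\mathrm{KL}(\mu^+\|\mu)-\tfrac12\mathrm{KL}(\mu\|\mu^+).\end{aligned}$$
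The vector $p$ is the average of the marginal of $\mu$ and the uniform distribution. Convexity and data processing give $\mathrm{KL}(p^+\|p)\le\frac12\mathrm{KL}(\mu^+\|\mu)$, so $H_{m+1}\le H_m$.

The first displayed bound in (iii) is Pinsker's inequality. For the second, Jensen's inequality and $np_i\ge1/2$ give
$$-\log2t_{m+1}\le\sum_{i,j}\mu_{ij}g_{ij}=2H_m-\frac1n\sum_i\log(np_i)\le2H_m+2\sum_i|p_i-1/n|.$$
Pinsker's inequality finishes the proof. ∎

**Proof of Lemma 5.1.** Let $w$ be the other neighbor of $u$. Always $z_v^{(m)}\le z_w^{(m)}$. The update (3.1) increases in $x$ and decreases in $z$, so $x_v^{(m)}\ge x_w^{(m)}$ by induction. Thus $b_m=L_m(u,v)$ satisfies $r_v^{(m)}=b_m$ and $r_u^{(m)}\le2b_m$. For $m\ge1$, the arithmetic–geometric mean inequality and $t_m\le1/2$ give $1/b_{m+1}\le3/2+1/(2b_m)$. Finally, $1/b_1\le\bar D+2$. ∎

## Appendix B: Structure of the random graph

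We use Theorem 2.1 of Le et al. (2017) in the following form. Let $d_*=n\max_{i,j}\mathbb EA_{ij}$. With probability at least $1-1/n$, whenever $\tilde A$ is obtained by deleting the edges at a set of at most $10n/d_*$ nodes and has maximum degree $\tilde d$,
$$\|\tilde A-\mathbb EA\|\le C\big(d_*^{1/2}+\tilde d^{1/2}\big).\tag{B.1}$$
Note also that $\|\mathbb EA-\Omega\|\le1$.

Call $i$ *typical* if $|2\phi_i(B\phi)_i-1|\le d^{-1/4}$. Typical nodes have $D_i\asymp d$. Let $S_m$ be the set of nodes within distance $m$ of an atypical node, and let $G_m$ be its complement.

**Lemma B.1.** *Whp:*

*(i) $\sum_{i\in S_{M_0+1}}(1+D_i)\le nd^{-10}$;*

*(ii) $\|(B-\mathscr B)[G_0]\|\le Cd^{-1/2}$;*

*(iii) every set of $k\le nd^{-10}$ nodes spans at most $2k$ edges.*

*Proof.* By Bernstein's inequality, a node is atypical with probability at most $2e^{-c\sqrt d}$. Put $\sigma_m=\sum_{i\in S_m}(1+D_i)$. The Cauchy–Schwarz and Markov inequalities give $\sigma_0\le ne^{-c\sqrt d}$ whp. The set $S_{m+1}\setminus S_m$ consists of at most $\sigma_m$ typical nodes, so $\sigma_{m+1}\le Cd\sigma_m$. Since $(Cd)^{M_0+1}=e^{O(\log^2d)}$, (i) follows.

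For (ii), apply (B.1) to $S_0$ and restrict to $G_0\times G_0$.

For (iii), a union bound gives failure probability at most
$$\sum_{1\le k\le nd^{-10}}\Big(\frac{en}k\Big)^k\Big(\frac{e\kappa kd}{4n}\Big)^{2k}\le\sum_{k\ge1}(Cd^{-8})^k=o(1).\qquad∎$$

Since $ne^{-\kappa d}\le\nu\le ne^{-d/\kappa}$, we have $d\ge c\log n$ if $\xi<1/2$, and $d\le C\log n$ if $\xi>0$.

Call $i$ *low* if $D_i\le\epsilon d$. The constant $\epsilon>0$ is fixed in the next proof, and is small enough that low nodes are atypical. Let $E$ consist of the atypical nodes and the neighbors of low nodes.

**Lemma B.2.** *If $\xi<1/2$, then whp $\max_iD_i\le Cd$. If $\xi<0$, then whp no node is low. If $0<\xi<1/2$, then whp distinct low nodes are at distance at least 5, and every node that is not low has at most $2d^{2/3}$ neighbors in $E$.*

*Proof.* The maximum degree bound follows from Chernoff's inequality. Put $h=\epsilon\log(e\kappa/\epsilon)$. A sum of independent Bernoulli variables with mean in $[d_i-1,d_i]$ is at most $\epsilon d$ with probability at most $\pi_i=e^{1-d_i+hd}$. By $d\le\kappa d_i$ and Hölder's inequality,
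$$\sum_i\pi_i\le e\,n^{\kappa h}\nu^{1-\kappa h}.$$
For small $\epsilon$, this is $o(1)$ if $\xi<0$, and at most $n^{1/2-c}$ if $0<\xi<1/2$. This settles the case $\xi<0$.

Let $0<\xi<1/2$, so $d\asymp\log n$. The edges of a given path, and the edges from each of its two ends to nodes off the path, are independent. Hence the expected number of paths of length at most 4 with two low ends is at most $Cd^4n^{-1}(\sum_i\pi_i)^2=o(1)$.

Next put $k=\lceil d^{2/3}\rceil$, and suppose $i$ has atypical neighbors $j_1,\dots,j_k$. Omit the terms indexed by $i,j_1,\dots,j_k$ from each sum $2\phi_{j_s}(B\phi)_{j_s}$. This changes each sum by $O(d^{-1/3})$, so each shortened sum deviates from its mean by at least $d^{-1/4}/2$. The shortened sums and the edges $ij_s$ are independent. Such a configuration therefore exists with probability at most $n(Cde^{-c\sqrt d})^k=o(1)$.

Finally, whp no two nodes have three common neighbors, since the expected number of such configurations is $O(d^6/n)$. A node $i$ has at most one low node within distance 2. If $i$ is not low, at most two of its neighbors are therefore adjacent to low nodes. ∎

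**Lemma B.3.** *There is $\beta>0$ such that, whp, the graph has at least $n^\beta$ isolated edges if $\xi>1/2$, and at least $n^\beta$ leaves if $0<\xi<1/2$.*

*Proof.* Here $d=O(\log n)$. Uniformly, $\{i,j\}$ is an isolated edge with probability $(1+o(1))\Omega_{ij}e^{-d_i-d_j}$, and $i$ is a leaf with probability $(1+o(1))d_ie^{-d_i}$. The expected counts are at least $n^{2\xi-1-o(1)}$ and $n^{\xi-o(1)}$, respectively.

In either family, two distinct events have joint probability at most $1+o(1)$ times the product of their probabilities. Indeed, overlapping pairs cannot both be isolated edges, and events for disjoint pairs share only four required non-edges. Two adjacent leaves contribute the negligible term $O(\Omega_{ij}e^{-d_i-d_j})$. Chebyshev's inequality now applies. ∎

From here on we work on the events of these lemmas.

## Appendix C: Proofs below the critical depth

**Proof of Lemma 4.3.** We use a leave-one-out argument, as in Chen et al. (2019) and Abbe et al. (2020). By Lemma B.2 and (B.1), we have $\epsilon d\le D_i\le Cd$ for all $i$, and $\|B-\mathscr B\|\le Cd^{-1/2}$.

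*Step 1: strong convexity.* Since $\|(B-\mathscr B)\mathbf 1\|^2\le Cn/d$, the set $U=\{i:|D_i-d_i|>d/(2\kappa)\}$ has size $O(n/d)$. Given $f$, let $g$ equal $f$ off $U$ and zero on $U$. Then $f'Bf=g'\mathscr Bg+O(d^{-1/2})\|f\|^2$, and
$$\sum_i\frac{d_i}dg_i^2+g'\mathscr Bg=\frac12\sum_{i,j}\mathscr B_{ij}(g_i+g_j)^2\ge\frac{\|g\|^2}\kappa.$$
Consequently,
$$\frac12\sum_{i,j}B_{ij}(f_i+f_j)^2\ge\epsilon\|f-g\|^2+\frac{\|g\|^2}{2\kappa}-o(1)\|f\|^2\ge c\|f\|^2.$$
Fix $R\ge\|u^*\|_\infty$. The function
$$F(u)=\tfrac12\sum_{i,j}B_{ij}e^{u_i+u_j}-\tfrac12\sum_iu_i$$
thus has Hessian at least $ce^{-2R}I$ on the box $[-R,R]^n$. Let $\hat u$ be its minimizer on the box.

Suppose $w$ is in the box and $\langle\nabla F(w)-b,\hat u-w\rangle\ge0$ for a vector $b$. Since $\langle\nabla F(\hat u),\hat u-w\rangle\le0$, strong convexity gives
$$\|\hat u-w\|\le C_R\|b\|.\tag{C.1}$$
Taking $w=u^*$ and $b=\nabla F(u^*)=\operatorname{diag}(\phi)(B-\mathscr B)\phi$, we obtain $\|\hat u-u^*\|\le C_R\sqrt{n/d}$.

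*Step 2: leaving one node out.* Define $F_i$ like $F$, with the edges at $i$ deleted. Choose a minimizer $w^i$ of $F_i$ on the box as a function of the remaining edges. The vector $b=\nabla F(w^i)-\nabla F_i(w^i)$ has norm at most $e^{2R}(D_i+\sqrt{D_i})/d$. So (C.1) gives $\|\hat u-w^i\|\le C_R$.

It follows that $U_i=\{j:|w^i_j-u_j^*|>1\}$ has size at most $C_Rn/d$. Under the original law of the graph, $U_i$ is independent of the edges at $i$. Put $k=d/\sqrt{\log d}$. The probability that $|U_i|\le C_Rn/d$ and $i$ has at least $k$ neighbors in $U_i$ is at most $(C_R/k)^k=o(1/n)$, because $d\ge c\log n$. Also, at most $C_R$ coordinates of $\hat u-w^i$ exceed 1 in absolute value. Hence, whp, every node has only $o(d)$ neighbors $j$ with $|\hat u_j-u_j^*|>2$.

*Step 3: the minimizer is interior.* For large $n$, Step 2 gives $c\le(Be^{\hat u})_i\le C$ for all $i$, with $c,C$ independent of $R$. Choose $R$ so that $ce^R>1/2>Ce^{-R}$. Then $\partial_iF(\hat u)$ would be positive if $\hat u_i=R$ and negative if $\hat u_i=-R$, contradicting minimality. So $\nabla F(\hat u)=0$, and $y=e^{\hat u}$ works. ∎

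**Proof of Lemma 4.4.** Put $S=S_{M_0+1}$ and $G=G_{M_0}$.

*Step 1: bounded weights.* A node of $G_{m+1}$ is typical, and it and all its neighbors lie in $G_m$. Apply Lemma A.1(i) with $y=\phi_i$ and $\eta=2d^{-1/4}$. By induction, for $m\le M_0$ the oscillation of $\log(x^{(m)}/\phi)$ on $G_m$ is at most $\operatorname{osc}(u^*)+2md^{-1/4}\le C$.

Let $s_m=\max_{i\in G_m}x_i^{(m)}$. Then $x_i^{(m)}\asymp s_m$ on $G_m$ and $r_i^{(m)}\asymp s_m^2$ on $G_{m+1}$. The entries of $L_m$ are at most 1, so Lemma B.1(i) gives
$$cs_m^2\le t_m\le Cs_m^2+d^{-10}.$$
If $s_m\ge d^{-5}$, then (3.1) gives $x_i^{(m+1)}\asymp1$ on $G_{m+1}$, with constants independent of $m$. Starting from $s_0=1$, we conclude that $x_i^{(m)}\asymp1$ on $G$ and $t_m\asymp1$ for $m\le M_0$.

*Step 2: an approximate population orbit.* Let $u^{(m)}$ equal $\log x^{(m)}$ on $G$ and zero elsewhere. Every edge with an end outside $S$ has both ends in $G$, so
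$$L_m-L_m[S]=L_m[G]-L_m[G\cap S].$$
By Lemma B.1(ii), replacing $L_m$ by $\mathscr L(u^{(m)})$ in these two blocks costs $O(d^{-1/2})$ in norm. The entries of $\mathscr L(u^{(m)})$ in rows or columns of $S$ have Frobenius norm $O(\sqrt{|S|/n})$. Thus
$$\|L_m-L_m[S]-\mathscr L(u^{(m)})\|\le Cd^{-1/2}.\tag{C.2}$$
Apply this to $\mathbf 1$. Outside $S$, the vectors $r^{(m)}$ and $r(u^{(m)})$ differ by $O(\sqrt{n/d})$ in norm. Since $\mathbf 1'L_m[S]\mathbf 1\le nd^{-10}$, we also have $|t_m-t(u^{(m)})|\le Cd^{-1/2}$. On $S$, both $u^{(m+1)}$ and $T(u^{(m)})$ are bounded. Hence, for $m<M_0$,
$$\|u^{(m+1)}-T(u^{(m)})\|\le C\sqrt{n/d}.$$

*Step 3: comparison.* By Lemma 4.1,
$$\|u^{(m)}-T^m(0)\|\le\sum_{k<m}\big\|T^{m-k-1}(u^{(k+1)})-T^{m-k-1}(T(u^{(k)}))\big\|\le C\sqrt{n/d}.$$
So $\|\mathscr L(u^{(m)})-\mathscr L_m\|_F\le Cd^{-1/2}$. With (C.2) and Lemma 4.1, this proves the claims.

If $\xi<0$, run Step 1 on all nodes, with the vector $y$ of Lemma 4.3 in place of $\phi$ and with $\eta=0$. This gives $x_i^{(m)}\asymp1$ for all $i$ and all $m$. Since $\|B-\mathscr B\|\le Cd^{-1/2}$, Steps 2 and 3 apply at every depth with $S=\emptyset$ and $G=\{1,\dots,n\}$. ∎

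**Proof of Lemma 4.5.** Lemma 4.4 gives $\sum_{m\le M_0}|\log2t_m|\le C$. By (3.1), for all $i$ and $m\le M_0$,
$$x_i^{(m)}\le\prod_{k<m}t_k^{-1/2}\le C2^{m/2}.\tag{C.3}$$
This proves the lemma for $\gamma=1$.

Let $\gamma=1/2$ and $m_1=\lfloor2\log_2d\rfloor$. For $i$ not low, set
$$\zeta_i=\frac1d\sum_{j\sim i,\ j\notin E}\phi_j.$$
Lemma B.2 gives $\zeta_i\asymp1$. For $i\notin E$, it gives $2\phi_i\zeta_i=1+O(d^{-1/4})$.

Put $a_m=\max_{i\notin E}|\log(x_i^{(m)}/\phi_i)|$. We show by induction that, for $m\le m_1$,
$$a_m\le a_0+1+\sum_{k\le m_1}|\log2t_k|\le C.$$
Suppose this holds up to time $m$. Every node $i$ that is not low then has $z_i^{(k)}\ge e^{-a_k}\zeta_i\ge c$ for $k\le m$. By Lemma A.1(ii), its weight is at most $C$ up to time $m+1$.

A node $i\notin E$ has no low neighbor and at most $2d^{2/3}$ neighbors in $E$. Hence $|\log(2\phi_iz_i^{(k)})|\le a_k+Cd^{-1/4}$ for $k\le m$. Lemma A.1(i) gives
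$$a_{k+1}\le a_k+Cd^{-1/4}+|\log2t_k|.$$
Since $m_1d^{-1/4}=o(1)$, the induction closes.

Every edge has an end that is not low, and that end has weight at most $C$. With (C.3), this gives $\omega_m\le C2^{m/2}/d$. ∎

We record one more consequence for $\gamma=1/2$. A node that is not low has at most one low neighbor, so $z_i^{(m)}\le C+C2^{m/2}/d\le C$ for $m\le m_1$. By Lemma A.1(ii), $x_i^{(m)}\asymp1$. A low node $v$ with $D_v\ge1$ therefore has $z_v^{(m)}\asymp D_v/d$. Applying Lemma A.1(ii) again gives
$$x_i^{(m_1)}\asymp1\quad(i\text{ not low}),\qquad x_v^{(m_1)}\asymp d/D_v\quad(v\text{ low},\ D_v\ge1).\tag{C.4}$$

**Proof of Theorem 4.6.** For $\xi<0$ this is Lemma 4.4. For $M>M_*$ it follows from $\|L_M\|,\|\mathscr L_M\|\le1$. So let $\xi>0$ and $M\le M_*$.

As in Le et al. (2017), we split the exceptional block into a part with sparse rows and a part with sparse columns. By Lemma B.1(iii), every nonempty subgraph on $S$ has a node of degree at most 4. Removing such nodes one at a time, we write $L_M[S]=Y+Y'$, where each row of $Y$ retains at most four entries of $L_M$. By Cauchy–Schwarz and Lemma 4.2(i),
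$$\|Yf\|^2\le4\sum_jf_j^2\sum_iL_M(i,j)^2\le\frac{4\omega_{M-1}}{t_{M-1}}\|f\|^2.$$
Lemmas 4.4 and 4.5 complete the proof. ∎

**Proof of Theorem 4.7.** The K-means argument follows Lei and Rinaldo (2015). Put $\varepsilon=\|L_M-\mathscr L_M\|$ and $\hat L=\hat X\hat V'$, whose rows are isometric to those of $\hat X$. Since $\mathscr L_M$ has rank $K$, we have $\|\hat L-\mathscr L_M\|\le2\varepsilon$. Hence $\|\hat L-\mathscr L_M\|_F^2\le4(2K+1)\varepsilon^2$.

The rows of $\mathscr L_M$ have norm of order $n^{-1/2}$, and their directions depend only on the labels. Write $\mathscr L_M=\Gamma U$, where the $K$ rows of $U$ are these unit directions. Then $\|\Gamma\|\le C$, while the $K$-th singular value of $\mathscr L_M$ is at least $c$ by (c) and Lemma 4.1. So the directions are pairwise at distance at least some constant $c_1>0$.

By the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$, the row-normalized versions of $\hat L$ and $\mathscr L_M$ have squared Frobenius distance at most $Cn\varepsilon^2$. By optimality of K-means, the same bound holds, with a larger $C$, when each normalized row of $\hat L$ is replaced by its fitted center. Thus all but $Cn\varepsilon^2$ nodes have a center at distance less than $c_1/2$ from their true direction.

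If $C\varepsilon^2<1/\kappa$, every community contains such nodes, and those in different communities have different centers. There are only $K$ centers, so all these nodes are correctly clustered. Otherwise a bound $O(\varepsilon^2)$ on the error rate is trivial. Now apply Theorem 4.6. ∎

## Appendix D: Proofs above the critical depth

Lemmas 4.1 and 4.4, together with $\|L_{M_0}[S]\mathbf 1\|\le\sqrt{|S|}$, give $\|r^{(M_0)}-\frac12\mathbf 1\|=o(\sqrt n)$. Since $H_m\le n^{-1}\sum_i(np_i-1)^2$, we get $H_{M_0}=o(1)$. By Lemma 4.2, uniformly over all $m\ge M_0$,
$$t_m=\tfrac12-o(1),\qquad\sum_i|r_i^{(m)}-\tfrac12|=o(n).\tag{D.1}$$
By Lemma 4.4, the first estimate holds for all $m\ge\log_2d$.

We also use a theorem of Baillon and Bruck (1996); see Theorem 1 of Cominetti et al. (2014). Let $N$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space. If $w_0$ lies in this set and $w_{k+1}=(w_k+N(w_k))/2$, then
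$$\|w_k-N(w_k)\|\le2\Delta/\sqrt{\pi k}.\tag{D.2}$$

**Proof of Theorem 4.8.** It suffices to find $n^\beta$ disjoint edges, with no edges between them, each of weight at least $1/2-\delta$ in $L_M$. Cauchy interlacing then gives the eigenvalues.

*The case $\xi>1/2$.* Use the isolated edges of Lemma B.3. Their common weight $b_m$ satisfies $1/b_1\le Cd$ whp, and
$$1/b_{m+1}=1+t_m/b_m\le1+1/(2b_m)\qquad(m\ge1).$$
Hence $1/b_M\le2+Cd2^{-M}\le2+C2^{-s}$, which suffices for large $s$.

*The case $0<\xi<1/2$.* Use the edges at the leaves. By Lemma B.2, they are disjoint and no edge joins two of them. The weight of such an edge is the row sum of its leaf. We show that all nonzero row sums become nearly equal. Fix an integer $s\ge2$, put $\eta=s^{-2}$, and restrict all vectors to the non-isolated nodes.

*Step 1: an approximate fixed point.* Recall $m_1$ and $\zeta_i$ from the proof of Lemma 4.5. Put $y_i=\phi_i$ for $i\notin E$. If $i\in E$ is neither low nor adjacent to a low node, put $y_i=1/(2\zeta_i)$. For a low node $v$, choose $a_v>0$ with
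$$\sum_{u\sim v}\frac{a_v}{a_v+\zeta_u}=1-\eta,$$
and put $y_v=da_v$ and $y_u=1/(2(a_v+\zeta_u))$ for $u\sim v$. These assignments are consistent by Lemma B.2.

At a low node, $2y_v(By)_v=1-\eta$. At any other node $i$, we have $(By)_i=\zeta_i+O(d^{-1/3})$, plus $a_v$ if $i$ has a low neighbor $v$. Hence $2y_i(By)_i=1+O(d^{-1/4})$.

Since $\zeta_u\asymp1$, the equation for $a_v$ gives
$$\frac c{D_v}\le a_v\le\frac C{D_v-1+\eta}\le\frac C{\eta D_v}.$$
By (C.4),
$$\|\log x^{(m_1)}-\log y\|_\infty\le\rho:=C+\log(1/\eta).$$

*Step 2: equalizing the row sums.* Define
$$N(w)_i=w_i-\log\big(e^{w_i}(Be^w)_i+\tfrac12\big).$$
Put $r_i=e^{w_i}(Be^w)_i$. Row $i$ of the Jacobian of $N$ has diagonal entry $1-r_i/(r_i+\frac12)$, and its other entries have absolute sum $r_i/(r_i+\frac12)$. So $N$ is nonexpansive in $\|\cdot\|_\infty$.

By Step 1, $b=N(\log y)-\log y$ satisfies $\|b\|_\infty\le\eta$. The map $\tilde N=N-b$ fixes $\log y$ and therefore preserves the ball of radius $\rho$ around it. Let $w_0=\log x^{(m_1)}$ and $w_{k+1}=(w_k+\tilde N(w_k))/2$.

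Since $t_m=1/2+o(1)$ for $m\ge m_1$, one step of this iteration differs from the logarithm of the update (3.1) by at most $\eta/2+o(1)\le\eta$. By nonexpansiveness, $\|w_s-\log x^{(m_1+s)}\|_\infty\le s\eta$. Applying (D.2) to $\tilde N$ gives
$$\big\|\log\big(r^{(m_1+s)}+\tfrac12\mathbf 1\big)\big\|_\infty\le\frac{4\rho}{\sqrt{\pi s}}+(2s+1)\eta\le\frac{C\log s}{\sqrt s}.$$

*Step 3: all later depths.* Choose $s$ so large that the ratio of the largest to the smallest nonzero row sum is at most $1+\delta$ at depth $m_1+s$. By Lemma 4.2(ii), this remains true at every later depth $M$. The largest row sum is at least $t_M$. So every leaf has row sum at least $t_M/(1+\delta)\ge1/2-\delta$, by (D.1) and the remark after it. ∎

**Proof of Lemma 4.9.** For $M\le M_0$, use Lemma 4.4 and $\|L_M[S]f\|\le\sqrt{|S|}$.

Let $M>M_0$. Put $v=\log(x^{(M)}/\phi)$, and let $g$ be $v$ truncated to $[-1,1]$. By Lemma B.1(i), $\sum_i|\phi_i(B\phi)_i-\frac12|=o(n)$. With (D.1), this gives
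$$\sum_{i,j}B_{ij}\phi_i\phi_j(e^{v_i+v_j}-1)(g_i+g_j)=2\sum_ig_i\big(r_i^{(M)}-\phi_i(B\phi)_i\big)=o(n).$$
Truncation is odd, nondecreasing and 1-Lipschitz. So $g_i+g_j$ is zero or has the sign of $v_i+v_j$, and $|g_i+g_j|\le\min(2,|v_i+v_j|)$. Each summand on the left is therefore at least $cB_{ij}(g_i+g_j)^2$.

Restrict the sum to $G_0\times G_0$ and expand the square. By Lemma B.1(ii), replacing $B$ by $\mathscr B$ costs $O(nd^{-1/2})$. Hence
$$\frac{2|G_0|}{\kappa n}\sum_{i\in G_0}g_i^2\le\sum_{i,j\in G_0}\mathscr B_{ij}(g_i+g_j)^2=o(n).$$
So there is a set $W\subset G_0$, depending on $M$, with $|W^c|=o(n)$ and $\max_{i\in W}|v_i|=o(1)$. Lemmas B.1(ii) and 4.1 now give $\|L_M[W]-\mathscr L_M\|=o(1)$.

It remains to bound the other rows and columns. Since $\|L_M\|\le1$ and $\|f\|_\infty\le1$,
$$\|(L_M-L_M[W])f\|\le\sqrt{|W^c|}+\Big(\sum_{i\notin W}(r_i^{(M)})^2\Big)^{1/2}.$$
By Lemma 4.2(i), the last sum is at most $\sum_{i\notin W}r_i^{(M-1)}/t_{M-1}$, which is $o(n)$ by (D.1). ∎

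**Proof of Theorem 4.10.** Take $s_0$ from Theorem 4.8 with $\delta=c_0/4$. Every eigenvalue associated with $\Pi_M$ then has magnitude at least $1/2-c_0/4$.

Since $M\ge M_*\to\infty$, Lemma 4.9 holds with $\mathscr L_\infty$ in place of $\mathscr L_M$. The matrix $\mathscr L_\infty$ does not increase the maximum norm, and $\|L_M\|\le1$. Telescoping gives $\|L_M^kf-\mathscr L_\infty^kf\|=o(\sqrt n)$ for each fixed $k$. For $f\perp\mathbf 1$, Lemma 4.1 yields
$$\Big(\frac12-\frac{c_0}4\Big)^k\|\Pi_Mf\|\le\|L_M^kf\|\le\Big(\frac12-\frac{c_0}2\Big)^k\sqrt n+o(\sqrt n).$$
Let $n\to\infty$ and then $k\to\infty$. ∎
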